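\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\Qend}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Implicit Euler simulation of stable sliding modes without monotonicity:\\ two-rate grids and spurious cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acary and Brogliato stated that, under a symmetry and positivity condition, the implicit Euler iterates of a relay system reach a sliding surface exactly and remain on it. Here that condition is replaced by the stability of the sliding mode alone: the relay system with frozen coefficients must drive all its solutions to zero. The system may be nonlinear and the codimension $p$ is arbitrary. For small steps and initial errors, and while the remaining relays do not switch, every discrete solution lands exactly on the surface once the grid, after a short transient, has a step that is long compared with its predecessors. The multiplier then approximates the equivalent control uniformly. Suitable grids can be chosen independently of the system. No long step is needed if $p\le2$ or if the decoupling matrix is diagonally stable. The bound $p\le2$ is sharp. For every $p\ge3$ and every periodic pattern of steps, the uniform one included, there is a stable system on which the implicit method has a spurious cycle at every scale. For $p\ge4$ its matrix is a P-matrix, so that each step has a unique solution.
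\end{abstract}

\noindent{\bf Key-words:} sliding modes, differential inclusions, backward Euler method, numerical chattering, P-matrices, nonuniform grids.

\section{Introduction}

Sliding mode controllers use relays to bring the state of a plant to the intersection of several switching surfaces \cite{Utkin}. The closed loop is a differential inclusion \cite{Filippov}, and its explicit Euler discretization oscillates around the surfaces \cite{GY}. To remove this numerical chattering, Acary and Brogliato \cite{AB} evaluate the set-valued sign at the end of each step. Their central statement \cite[Lemma 3]{AB} concerns $\dot x\in f(t,x)-B\Sgn(Cx+D)$, where $PB=C^\top$ for some $P=P^\top>0$. It says that if the solution slides on the surfaces indexed by $\alpha$, and $C_{\alpha\bullet}B_{\bullet\alpha}>0$, then for small constant steps the iterates eventually lie exactly on these surfaces. They observe on an example of Filippov that these conditions are too restrictive.

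Matched disturbances and uncertain plants were later treated in \cite{ABO,MBC}. Huber, Acary and Brogliato \cite{HABr,HAB} showed that the one-step problem always has a unique solution exactly when the decoupling matrix is a P-matrix. They proved finite-time sliding for linear plants when this matrix is positive definite, possibly nonsymmetric. Lyapunov functions with convex level sets can also be carried over to implicit schemes, see \cite{BPE} and the discussion in \cite{ZMH}. Surveys are given in \cite{BP,MCB}. For stable homogeneous systems, sufficient conditions for the convergence of Euler schemes are found in \cite{EPLP}, and state-dependent steps give convergence in infinitely many iterations \cite{EPA}. The consistent discretizations of \cite{PEB,PEP} are built from a Lyapunov function or for a particular controller. To our knowledge, the available proofs of exact sliding for coupled relays and the plain implicit method all need more than the stability of the continuous-time system, such as monotonicity, definiteness or convexity.

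The purpose of this paper is to determine what stability alone implies. We consider nonlinear relay systems, and call a sliding mode \emph{stable} if its transverse dynamics, with frozen coefficients, drive every solution to zero. The results are as follows.
\begin{itemize}
\item Near a stable sliding mode of any codimension $p$, for small steps and while the other relays do not switch, every implicit Euler solution slides exactly after one sufficiently \emph{dominant} step that ends after a short transient (Theorem~\ref{th:main}). No condition is added on the decoupling matrix. The state, its derivative and the multiplier then have errors of the order of the initial error plus the largest step, if $f$ is Lipschitz in time.
\item Dominant steps are supplied by the grid that repeats $\ell^2$ steps $h$ followed by one step $\ell h$. With $\ell\to\infty$ and $\ell^2h\to0$, these grids serve all systems. When the continuous solution is unique, this gives a global statement of the same form as that of \cite{AB} (Corollary~\ref{cor:global}).
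\item Dominance is not needed if $p\le2$ or if the decoupling matrix is diagonally stable. This covers \cite[Lemma 3]{AB} when the equivalent control is unsaturated. Without such a restriction that lemma is false (Section~\ref{sec:ex}).
\item For every $p\ge3$ and every periodic pattern of steps, there is a stable system on which the implicit method chatters at every scale. For $p\ge4$ its matrix is a P-matrix (Theorem~\ref{th:cycle}). So neither the uniform grid nor any fixed $\ell$ serves all systems.
\end{itemize}
Several tools are classical: frozen coefficients and the equivalent control \cite{Utkin,Filippov}, the robust contraction of homogeneous inclusions \cite{Filippov,Levant}, and the Lyapunov function attached to a diagonally stable matrix \cite{HKB,FN}. The gap between a set that attracts the iterates and a smaller set from which they reach zero also arises in \cite{PEP}. What is new is that the grid alone can close this gap, that no closing is needed when $p\le2$, and that the gap can contain cycles when $p\ge3$.

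Section~\ref{sec:ex} gives two motivating examples. Section~\ref{sec:class} introduces the systems and their stable sliding modes. The main theorem is proved in Section~\ref{sec:main}, and the cycles are constructed in Section~\ref{sec:cycle}. Section~\ref{sec:smc} deals with discrete-time control.

\medskip\noindent{\bf Notations and definitions:} Components and subvectors carry superscripts ($y^i$, $y^\alpha$), and time indices are subscripts. The Euclidean norm is $|\cdot|$, and $a^+=\max(a,0)$. The set $\Sgn(y)$ consists of the vectors $s$ with $|s^i|\le1$ and $s^iy^i=|y^i|$ for all $i$; this mapping has a closed graph. A \emph{P-matrix} is a square matrix whose principal minors are positive. A matrix $M$ is \emph{diagonally stable} if $\Lambda M+M^\top\Lambda>0$ for some positive diagonal $\Lambda$.

\section{Two simple examples}\label{sec:ex}

Both examples have the form $\dot x\in f(t)-M\Sgn(x)$. They are discretized as in \cite{AB}:
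\begin{equation}\label{eq:simple}
x_{k+1}=x_k+h\,(f(t_k)-Ms_{k+1}),\qquad s_{k+1}\in\Sgn(x_{k+1}),\qquad x_0=x(0),
\end{equation}
with $t_k=kh$ and $h=1/N$ for a positive integer $N$. The function $f$ is continuous and affine between integers, so that
\begin{equation}\label{eq:quad}
h\sum_{i<k}f(t_i)=\int_0^{t_k}f(t)\,dt+\frac h2\,(f(0)-f(t_k)).
\end{equation}

\paragraph{A saturated sliding mode.} Take $M=1$, $x(0)=\frac12$, $f(0)=2$, $f(1)=0$, and $f(t)=1$ for $t\ge2$. The solution is positive on $[0,2)$ and zero afterwards, and the hypotheses of \cite[Lemma 3]{AB} hold. By \eqref{eq:quad}, $x_k=x(t_k)+\frac h2(2-f(t_k))>0$ for all $k$. Thus $x_k=h/2$ for $t_k\ge2$, and the surface is never reached. The cause is that the equivalent control equals $1$.

\paragraph{A stable sliding mode on which the implicit method chatters.} Take
\begin{equation}\label{eq:M4}
M=\begin{pmatrix}14&0&36&-3\\-3&1&0&0\\0&-3&1&0\\-2&0&0&1\end{pmatrix},\qquad
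\sigma=\begin{pmatrix}1\\-1\\1\\-1\end{pmatrix},\qquad
\xi=\begin{pmatrix}6\\-6\\4\\-4\end{pmatrix},
\end{equation}
with $f(t)=2(1-t)^+\xi$ and $x(0)=2M\sigma-\xi$. It is proved in Section~\ref{sec:cycle} that $M$ is a P-matrix, and that every solution of $\dot x\in-M\Sgn(x)$ reaches the origin and cannot leave it. In particular each step of \eqref{eq:simple} has exactly one solution \cite[Lemma 4]{HABr}.

Since $M\sigma=(53,-4,4,-3)^\top$, the function $x(t)=(2-t)M\sigma-((1-t)^+)^2\xi$ has sign vector $\sigma$ on $[0,2)$. Extended by zero, it is the unique solution. Its equivalent control is zero for $t\ge2$. By \eqref{eq:quad}, $x_k=x(t_k)+h\min(t_k,1)\,\xi$ for $t_k\le2$, because these vectors also have sign vector $\sigma$. Hence $x_{2N}=h\xi$, and the next iterates are
\[
\begin{array}{c|c|c}
k-2N&s_k^\top&x_k^\top/h\\\hline
1&(-1,-1,1,-1)&(-19,-8,0,-5)\\
2&(1,-1,-1,-1)&(0,-4,-2,-2)\\
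3&(1,-1,-1,0)&(22,0,-4,0)\\
4&(1,1,-1,1)&(47,2,0,1)\\
5&(1,1,1,1)&(0,4,2,2)
\end{array}
\]
Since $x_{2N+5}=-x_{2N+2}$, the iterates follow a cycle of period six. For every $N$, each component of the multiplier oscillates between $-1$ and $1$ forever. Corollary~\ref{cor:global} will show that a change of grid removes this cycle.

\section{A class of differential inclusions and its stable sliding modes}\label{sec:class}

We consider, with $x(t)\in\R^n$, $y(t)\in\R^m$ and $g(x)\in\R^{n\times m}$,
\begin{equation}\label{eq:di}
\dot x(t)\in f(t,x(t))-g(x(t))\Sgn(y(t))\quad\text{a.e. on }(0,T),\qquad y(t)=\varphi(x(t)).
\end{equation}
Solutions are absolutely continuous functions.

\begin{assumption}\label{ass}
The map $\varphi$ is differentiable, and its Jacobian $\nabla\varphi$ and $g$ are locally Lipschitz. There is a nondecreasing function $\omega$, with $\omega(h)\ge h$ and $\omega(h)\to0$ as $h\to0$, such that
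\[
|f(t,x)-f(t',x')|\le L\,(\omega(|t-t'|)+|x-x'|)
\]
on every bounded set, with $L$ depending on the set.
\end{assumption}

The transverse motion near a sliding surface is described by a system with constant coefficients.

\begin{definition}
A pair $(M,b)\in\R^{p\times p}\times\R^p$ is \emph{stable} if every solution on $[0,\infty)$ of
\begin{equation}\label{eq:frozen}
\dot z\in b-M\Sgn(z)
\end{equation}
tends to zero.
\end{definition}

The right-hand side of \eqref{eq:frozen} is bounded and upper semicontinuous with convex compact values. So a solution on $[0,\infty)$ exists from every point \cite[\S7]{Filippov}.

\begin{lemma}\label{lem:capture}
\begin{itemize}
\item[(a)] If $(M,b)$ is stable, then $M$ is invertible and $w=M^{-1}b\in(-1,1)^p$. Moreover $s\in\Sgn(b-Ms)$ holds only for $s=w$.
\item[(b)] For every compact set $\mathcal S$ of stable pairs there is $c>0$ such that
\[
(M,b)\in\mathcal S,\quad |e|\le c,\quad v=b-Ms+e,\quad s\in\Sgn(v)\qquad\Longrightarrow\qquad v=0.
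\]
\end{itemize}
\end{lemma}

\Proof (a) Suppose that $b$ is not an interior point of the convex set $M[-1,1]^p$. Then some $a\ne0$ satisfies $a^\top(b-Ms)\ge0$ for all $s\in[-1,1]^p$. A solution starting at $a$ keeps $a^\top z\ge|a|^2$, which contradicts stability. So $b$ is an interior point, which gives the first claim. If $s\in\Sgn(b-Ms)$, then $z(t)=t(b-Ms)$ solves \eqref{eq:frozen}, so $b-Ms=0$.

(b) Otherwise there is a sequence of such data with $e\to0$ and $v\ne0$. Each $s$ then lies on the boundary of the cube. A subsequence converges to a stable pair and a boundary point $s$ with $s\in\Sgn(b-Ms)$, which contradicts (a). \Qend

Let $x(\cdot)$ solve \eqref{eq:di}. Let $\alpha\subset\{1,\dots,m\}$ have $p\ge1$ elements, and let $\beta$ be its complement. Put
\[
M(t)=\nabla\varphi^\alpha(x(t))\,g_{\bullet\alpha}(x(t)),\qquad
b(t,\sigma)=\nabla\varphi^\alpha(x(t))\,\big(f(t,x(t))-g_{\bullet\beta}(x(t))\,\sigma\big).
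\]
We call $M(t)$ the decoupling matrix.

\begin{definition}
The solution has a \emph{stable sliding mode} on $\alpha$ over a compact interval $J$ if $y^\alpha=0$ on $J$, and the frozen pair $(M(t),b(t,\sigma))$ is stable for all $t\in J$ and $\sigma\in\Sgn(y^\beta(t))$.
\end{definition}

These frozen pairs form a compact set. If no component of $y^\beta$ vanishes on $J$, then $\sigma$ is constant. We then write $b(t)$, and $w(t)=M(t)^{-1}b(t)$ is the equivalent control.

\begin{example}[Diagonally stable matrices, cf.\ \cite{HKB,FN}]
Let $\Lambda=\mathrm{diag}(\lambda_i)>0$ and $b=Mw$ with $w\in(-1,1)^p$. Along a solution $\dot z=b-Ms$ of \eqref{eq:frozen}, almost everywhere,
\begin{equation}\label{eq:Vdiag}
V(z)=\sum_i\lambda_i(|z^i|-w^iz^i)\quad\text{satisfies}\quad \dot V=-(s-w)^\top\Lambda M(s-w).
\end{equation}
The function $V$ is positive definite, and $s-w$ is bounded away from zero when $z\ne0$. So for a diagonally stable $M$, the pair $(M,b)$ is stable if and only if $M^{-1}b\in(-1,1)^p$.
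\end{example}

\begin{example}[The class of \cite{AB}]\label{ex:AB}
Under the hypotheses of \cite[Lemma 3]{AB}, Assumption~\ref{ass} holds with $\omega(h)=h+\sqrt h$, and solutions are unique \cite[Corollary 1]{AB}. The matrix $M=C_{\alpha\bullet}B_{\bullet\alpha}$ is symmetric positive definite. Hence the sliding mode is stable exactly when the equivalent controls $M^{-1}b(t,\sigma)$ are unsaturated.
\end{example}

\section{Convergence results and exact sliding in finite time}\label{sec:main}

Let $t_0<t_1<\dots<t_N$ be a grid, with $h_k=t_{k+1}-t_k$ and $H=\max_kh_k$. We discretize \eqref{eq:di} by
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k+h_k\big(f(t_k,x_k)-g(x_k)s_{k+1}+d_k\big),\qquad s_{k+1}\in\Sgn(y_{k+1}),\qquad y_k=\varphi(x_k).
\end{equation}
The scheme of \cite[Lemma 3]{AB} has $d_k=0$. To cover variants, we allow any $d_k$ with $|d_k|\le L_0(|x_k|)\,\omega(h_k)$, where $L_0$ is a fixed nondecreasing function. For $d_k=0$ each step has a solution, by Brouwer's theorem applied to $s\mapsto\proj_{[-1,1]^m}(s+y_{k+1}(s))$. It may have several, and our statements hold for all of them.

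\begin{definition}
Step $k$ is \emph{$\ell$-dominant} if $\ell h_i\le t_{k+1}-t_{i+1}$ for all $i<k$. For an integer $\ell\ge1$, the \emph{two-rate grid} $\mathcal G(\ell,h)$ starts at $0$ and repeats a block made of $\ell^2$ steps $h$ followed by one step $\ell h$.
\end{definition}

Every long step $k$ of $\mathcal G(\ell,h)$ is $\ell$-dominant. Indeed $t_{k+1}-t_{i+1}\ge\ell h$ for all $i<k$, and $t_{k+1}-t_{i+1}\ge\ell^2h$ when step $i$ is long.

Two preliminary results are needed. The first is a discrete form of the robust contraction of homogeneous inclusions \cite{Filippov,Levant}.

\begin{lemma}\label{lem:half}
For every compact set $\mathcal S$ of stable pairs there is $\varepsilon\in(0,1]$ with the following property. Let $(M,b)\in\mathcal S$ and $r>0$, and suppose that for $j\le i<k$
\[
z_{i+1}=z_i+h_i(b-Ms_{i+1}+e_i),\qquad s_{i+1}\in\Sgn(z_{i+1}),\qquad |e_i|\le\varepsilon,\qquad h_i\le\varepsilon r.
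\]
If $|z_j|\le r$ and $t_k-t_j\ge r/\varepsilon$, then $|z_i|\le r/2$ for some $i$ with $j<i\le k$.
\end{lemma}

\Proof By a shift and a common scaling of time and state, we may take $t_j=0$ and $r=1$. Suppose there is a counterexample for each $\varepsilon=1/\nu$, $\nu\ge1$. Interpolate the states linearly, and extend $s_{i+1}$ as a constant on $(t_i,t_{i+1}]$. The interpolants are defined on $[0,\nu]$ and are uniformly Lipschitz. Along a subsequence the pairs converge to some $(M,b)\in\mathcal S$, the states converge locally uniformly to some $z$, and the multipliers converge weakly$^*$ on bounded intervals to some $s$ with values in the cube. Then $\dot z=b-Ms$ and $|z|\ge1/2$ on $[0,\infty)$.

If a component of $z$ is nonzero at some time, then near this time the same component of the multipliers equals its sign for all large $\nu$. Hence $s\in\Sgn(z)$ almost everywhere. This contradicts stability. \Qend

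The second result describes the cases where the grid plays no role.

\begin{lemma}\label{lem:convex}
Let $(M,b)$ be stable, and assume that $p\le2$ or that $M$ is diagonally stable. There is a convex function $V$, linear on each closed orthant and positive outside the origin, such that for all $z\ne0$ and $s\in\Sgn(z)$
\begin{equation}\label{eq:convex}
\min_{\pi\in\partial V(z)}\pi^\top(b-Ms)\le-1.
\end{equation}
\end{lemma}

\Proof It is enough to make the minimum negative. Indeed it is continuous in $s$, and the compact sets $\partial V(z)$ and $\Sgn(z)$ depend only on the sign pattern of $z$, so a multiple of $V$ then satisfies \eqref{eq:convex}. Put $u=s-w$. If $M$ is diagonally stable, take $V$ from \eqref{eq:Vdiag} and $\pi=\Lambda u$.

\emph{Reduction for $p\le2$.} The map $s\mapsto s-\proj_{[-1,1]^p}(s+b-Ms)$ is a bounded perturbation of the identity, so it has degree one on large balls. By Lemma~\ref{lem:capture}(a) its only zero is $w$, and near $w$ it equals $M(s-w)$. Hence $\det M>0$. This settles $p=1$.

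Let $p=2$. If both diagonal entries are positive, then $M$ is diagonally stable with $\Lambda=\mathrm{diag}(\lambda,1)$. One takes $\lambda=|M_{21}/M_{12}|$ if $M_{12}M_{21}\ne0$, and $\lambda$ small or large otherwise. If both diagonal entries are nonpositive, then $\Lambda M+M^\top\Lambda\le0$ for some positive diagonal $\Lambda$. When $M_{12}M_{21}<0$ this follows from the same choice of $\lambda$; otherwise both diagonal entries are negative, and the previous case applies to $-M$. The function \eqref{eq:Vdiag} is then nondecreasing along solutions, which stability excludes.

After exchanging the indices, there remains the case $M_{11}\le0<M_{22}$, in which $M_{12}M_{21}<0$. We change the sign of $(z^2,s^2,w^2)$ if necessary, and multiply $z^1,z^2$ by positive factors. The velocity $v=b-Ms$ becomes
\[
v^1=\mu u^1+u^2,\qquad v^2=-u^1-\nu u^2,\qquad \mu\ge0,\quad\nu>0,\quad\mu\nu<1.
\]
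Note that $u^i$ has the sign of $s^i$ when $s^i=\pm1$. We use two facts.
\begin{itemize}
\item[(A)] If $s^2=\pm1$, then $s^2v^1>0$ for all $s^1\in[-1,1]$. This is clear for $s^1=w^1$. If $v^1$ vanished for some $s^1$, then $\mu>0$, and $v^2=(1/\mu-\nu)u^2$ would have the sign of $s^2$. So $s\in\Sgn(v)$, contrary to Lemma~\ref{lem:capture}(a).
\item[(B)] If $s^1=\pm1$ and $v^2=0$, then $v^1=(\mu-1/\nu)u^1$ has the sign of $-s^1$.
\end{itemize}

\emph{Construction of $V$.} Let $n_1=(0,1)^\top$, $n_2=(1,0)^\top$, $n_3=-n_1$ and $n_4=-n_2$, with indices modulo four. Write the velocity in the open quadrant spanned by $n_j,n_{j+1}$ as $v_j=-a_jn_j+c_jn_{j+1}$. The formulas for $v$ give $a_1,c_1,a_3,c_3>0$, and (A) gives $a_2,a_4>0$. If all $c_j$ are positive, solutions turn around the origin and are multiplied by $\prod_jc_j/a_j$ at each turn. Stability therefore gives $\prod_jc_j^+/a_j<1$ in all cases. Choose $\rho_j>c_j^+/a_j$ with product one, and $\lambda_j>0$ with $\lambda_{j+1}=\lambda_j/\rho_j$. Set $V(z)=\sum_j\lambda_j(n_j^\top z)^+$. Its gradient $\pi_j$ in the $j$th quadrant satisfies $\pi_j^\top v_j=-\lambda_ja_j+\lambda_{j+1}c_j<0$.

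It remains to consider a positive multiple $z$ of $n_{j+1}$. There the velocities fill the segment $[v_j,v_{j+1}]$, both $\pi_j$ and $\pi_{j+1}$ belong to $\partial V(z)$, and
\[
\pi_j-\pi_{j+1}=(\lambda_j+\lambda_{j+2})n_j,\qquad n_j^\top v_j=-a_j<0,\qquad n_j^\top v_{j+1}=-c_{j+1}.
\]
If $c_{j+1}\ge0$, then $\pi_j^\top v_{j+1}\le\pi_{j+1}^\top v_{j+1}<0$, so $\pi_j$ serves on the whole segment. If $c_{j+1}<0$, then $j+1$ is even and the segment contains a vector $\bar v$ with $\bar v^2=0$. By (B) it is a negative multiple of $z$, so $\pi_j^\top\bar v=\pi_{j+1}^\top\bar v<0$. We use $\pi_j$ on $[v_j,\bar v]$ and $\pi_{j+1}$ on $[\bar v,v_{j+1}]$. \Qend

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold. Let $x(\cdot)$ have a stable sliding mode on $\alpha$ over $J=[t_*,t^*]$, and let no component of $y^\beta$ vanish on $J$. There are $\delta,K,\ell_0>0$ such that the following holds for every grid in $J$ with $H\le\delta$, and every solution of \eqref{eq:scheme} with $E=|x_0-x(t_0)|\le\delta$.
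\begin{itemize}
\item[(i)] For all $k$, $|x_k-x(t_k)|\le K(E+\omega(H))$.
\item[(ii)] If step $k$ is $\ell_0$-dominant and $t_{k+1}-t_0\ge KE$, then $y^\alpha_i=0$ for all $i>k$.
\item[(iii)] Let $p\le2$ or let $M(t_*)$ be diagonally stable, and let $t_0\le t_*+\delta$. Then (ii) holds without the dominance condition.
\item[(iv)] If $y^\alpha_k=0$, then $y^\alpha_{k+1}=0$ and, as long as the indices do not exceed $N$,
\begin{gather*}
|s^\alpha_{k+1}-w(t_k)|+\Big|\frac{x_{k+1}-x_k}{h_k}-\dot x(t_k)\Big|\le K(E+\omega(H)),\\
|s_{k+2}-s_{k+1}|\le K(\omega(h_k)+\omega(h_{k+1})).
\end{gather*}
\end{itemize}
\end{theorem}

If $\omega(h)=h$, the last inequality bounds the total variation of the multiplier during discrete sliding by $2KT$, whatever the grid.

\medskip
\Proof Let $\sigma$ be the sign vector of $y^\beta$ on $J$, and put
\[
A=\nabla\varphi^\alpha,\qquad G=g_{\bullet\alpha},\qquad F=f-g_{\bullet\beta}\sigma,\qquad z_k=y^\alpha_k.
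\]
Take $c$ and $\varepsilon$ from Lemmas~\ref{lem:capture} and~\ref{lem:half} for the set of frozen pairs, and put $\varepsilon_1=\min(\varepsilon,c/2)$. If Lemma~\ref{lem:convex} applies to $(M(t_*),b(t_*))$, let $V$ be the function it provides, with Lipschitz constant $L_V$, and decrease $\varepsilon_1$ so that $L_V\varepsilon_1\le1/2$.

Choose $\rho_0>0$ such that, on the closed $2\rho_0$-neighborhood $U$ of $x(J)$, the matrix $AG$ is invertible and $\varphi^\beta$ has sign vector $\sigma$. On $U$ define $\Gamma=G(AG)^{-1}$, which is Lipschitz, and $\bar F=(I-\Gamma A)F$. Since $A(x)\dot x=0$ on $J$, we have $\dot x=\bar F(t,x)$ there. In particular $x$ is continuously differentiable on $J$. Below, $\delta$ is decreased finitely many times. The constants in $O(\cdot)$ depend neither on $\delta$, nor on the grid, nor on the discrete solution. Note that $|z_0|=O(E)$.

\emph{Step 1: freezing the coefficients.} Let $\rho\le\rho_0$ and suppose that
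\begin{equation}\label{eq:close}
|x_i-x(t_i)|\le\rho.
\end{equation}
Then $x_{i+1}-x_i=O(h_i)$. For small $\delta$ this gives $x_{i+1}\in U$ and $s^\beta_{i+1}=\sigma$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
z_{i+1}=z_i+h_i\big(A(x_i)F(t_i,x_i)-A(x_i)G(x_i)s^\alpha_{i+1}+O(\omega(h_i))\big).
\end{equation}
In particular $|z_{i+1}-z_i|\le K_1h_i$ for a constant $K_1$. By uniform continuity we can fix $\rho$ so that, for small $\delta$, \eqref{eq:close} implies for every $t\in J$ with $|t-t_i|\le\rho$
\begin{equation}\label{eq:freeze}
z_{i+1}=z_i+h_i\big(b(t)-M(t)s^\alpha_{i+1}+e_i\big)\quad\text{for some }e_i\text{ with }|e_i|\le\varepsilon_1.
\end{equation}

\emph{Step 2: an alternative.} Suppose that \eqref{eq:close} holds for all $i<k$. Let $j\le k$ and $0<r\le\varepsilon\rho$ be such that $|z_j|\le r$ and $h_i\le\varepsilon r$ for $j\le i<k$. Put $K_2=1+K_1/\varepsilon$. Then one of the following holds:
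\begin{itemize}
\item[(I)] $t_k-t_j<r/\varepsilon$ and $|z_k|\le K_2r$;
\item[(II)] there is $i$ with $j<i\le k$, $|z_i|\le r/2$ and $t_i-t_j\le2r/\varepsilon$.
\end{itemize}
Indeed, if $t_k-t_j<r/\varepsilon$, the bound on the increments gives (I). Otherwise let $k'$ be the first index with $t_{k'}-t_j\ge r/\varepsilon$, so that $t_{k'}-t_j\le2r/\varepsilon$. For $j\le i<k'$, \eqref{eq:freeze} holds with $t=t_j$, and Lemma~\ref{lem:half} gives (II).

\emph{Step 3: proof of (i).} We argue by induction, assuming \eqref{eq:close} for all $i<k$. Take $r=|z_0|+H/\varepsilon$, which is at most $\varepsilon\rho$ for small $\delta$. Let $j\le k$ be the last index with $|z_j|\le r$. Then (II) is impossible, so $|z_k|=O(E+H)$. The same bound holds at all earlier indices.

Put $\xi_i=x_i-\Gamma(x_i)z_i$, so that $\xi_i-x_i=O(E+H)$ for $i\le k$. Because $\Gamma AG=G$, the multiplier cancels from the increments of $\xi_i$. For $i<k$, \eqref{eq:scheme} and \eqref{eq:taylor} give
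\begin{align*}
\xi_{i+1}-\xi_i&=(x_{i+1}-x_i)-\Gamma(x_i)(z_{i+1}-z_i)-(\Gamma(x_{i+1})-\Gamma(x_i))z_{i+1}\\
&=h_i\big(\bar F(t_i,x_i)+O(E+\omega(H))\big).
\end{align*}
On the other hand $x(t_{i+1})-x(t_i)=h_i(\bar F(t_i,x(t_i))+O(\omega(H)))$, and $\bar F$ is Lipschitz in $x$ on $U$. The discrete Gronwall inequality for $|\xi_i-x(t_i)|$ yields $|x_k-x(t_k)|=O(E+\omega(H))$, with a constant independent of $k$. For small $\delta$ this is at most $\rho$, which closes the induction.

\emph{Step 4: capture, and proof of (iv).} Use \eqref{eq:freeze} with $i=k$ and $t=t_k$, and apply Lemma~\ref{lem:capture}(b) to $v=z_{k+1}/h_k$ and $e=e_k+z_k/h_k$. We obtain
\begin{equation}\label{eq:capture}
|z_k|\le ch_k/2\quad\Longrightarrow\quad z_{k+1}=0.
\end{equation}
In particular $z_k=0$ implies $z_{k+1}=0$. In that case \eqref{eq:taylor} and \eqref{eq:scheme} give
\[
s^\alpha_{k+1}=\big((AG)^{-1}AF\big)(t_k,x_k)+O(\omega(h_k)),\qquad
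\frac{x_{k+1}-x_k}{h_k}=\bar F(t_k,x_k)+O(\omega(h_k)).
\]
The first estimate in (iv) now follows from (i). The second follows from $x_{k+1}-x_k=O(h_k)$, since $s^\beta$ is constant.

\emph{Step 5: proof of (ii).} We compare $|z_i|$ with the time $D_i=t_{k+1}-t_i$ that remains until the end of step $k$. Put
\[
\eta=\min\Big(\frac\varepsilon4,\ \frac{\varepsilon\rho}T,\ \frac c{4K_2}\Big),\qquad\ell_0=\frac1{\varepsilon\eta}.
\]
For $K$ large, $D_0\ge KE$ implies $|z_0|\le\eta D_0$. Let $j\le k$ be the last index with $|z_j|\le\eta D_j$, and let $r=\eta D_j\le\varepsilon\rho$. Dominance gives $h_i\le D_{i+1}/\ell_0\le\varepsilon r$ for $j\le i<k$, so Step 2 applies.

In case (II), $t_i-t_j\le D_j/2$. Then $|z_i|\le\eta D_j/2\le\eta D_i$, contrary to the choice of $j$. So (I) holds, and $h_k=D_j-(t_k-t_j)\ge D_j/2$. Therefore $|z_k|\le K_2\eta D_j\le ch_k/2$, and \eqref{eq:capture} gives $z_i=0$ for all $i>k$.

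\emph{Step 6: proof of (iii).} Take $K$ so large that $2V(z_0)\le KE$. Let $k$ be the first step with $t_{k+1}-t_0\ge2V(z_0)$; if there is none, there is nothing to prove. For $i\le k$ we have $t_i-t_*=O(\delta)$, so \eqref{eq:freeze} holds with $t=t_*$ when $\delta$ is small. If $z_{i+1}\ne0$, choose $\pi\in\partial V(z_{i+1})$ as in \eqref{eq:convex}. By convexity,
\[
V(z_{i+1})\le V(z_i)+\pi^\top(z_{i+1}-z_i)\le V(z_i)-h_i/2.
\]
If $z_1,\dots,z_{k+1}$ were all nonzero, summation would give $0<V(z_{k+1})\le0$. So one of them vanishes, and by Step 4 so do all later iterates. \Qend

The next statement has the global form of \cite[Lemma 3]{AB}. The reaching phase is arbitrary, and the relays outside $\alpha$ may switch during the sliding phase.

\begin{corollary}\label{cor:global}
Let Assumption~\ref{ass} hold. Let $x(\cdot)$ be the only solution of \eqref{eq:di} from $x(0)$ on each interval $[0,T']$, $T'\le T$. Suppose that it has a stable sliding mode on $\alpha$ over $[t_*,T]$, and that no component of $y^\beta(t_*)$ vanishes. Fix $\bar t\in(t_*,T]$. There are $\ell_0,\delta_0>0$ such that every solution of \eqref{eq:scheme} with $t_0=0$ and $x_0=x(0)$ satisfies
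\[
y^\alpha_k=0\quad\text{for all }t_k\in[\bar t,T]
\]
in each of the following cases:
\begin{itemize}
\item[(a)] the grid is $\mathcal G(\ell,h)$ with $\ell\ge\ell_0$ and $\ell^2h\le\delta_0$;
\item[(b)] $p\le2$ or $M(t_*)$ is diagonally stable, and the grid is arbitrary with $H\le\delta_0$.
\end{itemize}
\end{corollary}

\Proof First, the error $|x_k-x(t_k)|$ tends to zero with $H$, uniformly over nodes in $[0,T]$, grids and discrete solutions. Otherwise, stop a sequence of discrete solutions at the first node where the error exceeds a fixed positive number. Their interpolants are uniformly Lipschitz. As in Lemma~\ref{lem:half}, a subsequence converges to a solution of \eqref{eq:di} on some $[0,T']$. It differs from $x$ at $T'$, which contradicts uniqueness.

Choose $J=[t_*,t_*+2\tau]\subset[t_*,\bar t\,]$, $\tau>0$, on which no component of $y^\beta$ vanishes. Apply Theorem~\ref{th:main} to the nodes in $J$. The error $E$ at the first of them tends to zero with $\delta_0$. For small $\delta_0$ we have $KE+H\le\tau$, and the second half of $J$ contains a step, which in case (a) can be taken long. By (ii) or (iii), $y^\alpha_k=0$ at some node of $J$.

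Now let $t_*\le t_k<t_{k+1}\le T$ and $y^\alpha_k=0$. As $H\to0$, uniformly in $k$,
\[
y^\alpha_{k+1}/h_k=b(t_k,s^\beta_{k+1})-M(t_k)s^\alpha_{k+1}+o(1).
\]
The distance from $(M(t_k),b(t_k,s^\beta_{k+1}))$ to the compact set of frozen pairs also tends to zero uniformly, since the iterates converge and $\Sgn$ has a closed graph. Lemma~\ref{lem:capture}(b) gives $y^\alpha_{k+1}=0$ for small $\delta_0$. \Qend

By Example~\ref{ex:AB}, case (b) gives the conclusion of \cite[Lemma 3]{AB} for unsaturated equivalent controls. Case (a) applies to the second example of Section~\ref{sec:ex}. It needs no knowledge of the system: with $\ell=\lceil\log(1/h)\rceil$, for instance, both of its conditions hold for all small $h$.

\section{Spurious cycles on periodic grids}\label{sec:cycle}

We now show that the restriction on the grid cannot be removed. It suffices to consider the implicit Euler scheme for \eqref{eq:frozen},
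\begin{equation}\label{eq:dfrozen}
z_{k+1}=z_k+h_k(b-Ms_{k+1}),\qquad s_{k+1}\in\Sgn(z_{k+1}),\qquad t_0=0.
\end{equation}
It is invariant under a common scaling of the steps and the states.

\begin{theorem}\label{th:cycle}
Let $p\ge3$, and let $(\bar h_k)_{k\ge0}$ be a periodic sequence of positive numbers. There is $M\in\R^{p\times p}$ with the following properties.
\begin{itemize}
\item[(i)] The pair $(M,0)$ is stable. Every solution of \eqref{eq:frozen} with $b=0$ reaches the origin and cannot leave it.
\item[(ii)] If $p\ge4$, then $M$ is a P-matrix.
\item[(iii)] For every $h>0$, the scheme \eqref{eq:dfrozen} with $b=0$ and $h_k=h\bar h_k$ has a periodic solution, proportional to $h$, with $z_k\ne0$ for all $k$. Along it $s^1_k$ takes both values $\pm1$ in each period.
\end{itemize}
\end{theorem}

\Proof Put $q=p-1$. Let $\tau$ be the sum of the $\bar h_k$ over a whole number of periods, chosen so that $r=\bar h_0/(q\tau)\le1/3$. Set
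\[
\mu=1-\frac2q,\qquad\theta=\frac1{4q},\qquad\mu_1=\mu+\theta(1-r).
\]
We define $M$ by writing $\dot z=-Ms$ as a ring of $q$ relays coupled to one more relay:
\begin{equation}\label{eq:ring}
\begin{aligned}
\dot z^1&=-s^q-\mu_1s^1+\theta s^p,\\
\dot z^i&=s^{i-1}-\mu s^i\qquad(2\le i\le q),\\
\dot z^p&=(1-r)s^1-(1-2r)s^p.
\end{aligned}
\end{equation}

(i) Put
\[
S=\sum_{i=1}^q|z^i|,\qquad W=S-\frac\theta{1-r}\,|z^p|.
\]
At almost every time, $z^i=0$ implies $\dot z^i=0$ for each $i$. Consider such a time at which $S>0$. Since $\mu_1+\theta<1$, a nonzero component of the ring forces the next one to have a nonzero derivative, and hence to be nonzero. So $z^1,\dots,z^q$ are all nonzero. So is $z^p$, because $1-r>1-2r>0$. Thus all $s^i$ equal $\pm1$.

The $q$ numbers $-s^1s^q,s^2s^1,\dots,s^qs^{q-1}$ have product $-1$, so their sum is at most $q-2=q\mu$. Hence
\[
\dot S\le-\theta(1-r)+\theta s^1s^p,\qquad\frac d{dt}|z^p|=(1-r)s^1s^p-(1-2r),
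\]
and therefore
\begin{equation}\label{eq:W}
\dot W\le-\frac{\theta r^2}{1-r}\quad\text{a.e. where }S>0.
\end{equation}
As $W$ is not positive definite, we need a second function. Superscripts on $\mu$ denote powers, with $\mu^0=1$. Put
\[
\zeta=z^p-\gamma\Big(\sum_{i=2}^q\mu^{i-2}z^i-\mu^{q-1}z^1\Big),\qquad\gamma=\frac{1-r}{1+\mu^{q-1}\mu_1}\in(0,1).
\]
Then $|\zeta-z^p|\le S$, and \eqref{eq:ring} gives
\[
\dot\zeta=-\kappa s^p,\qquad\kappa=1-2r-\gamma\theta\mu^{q-1}\ge\tfrac13-\tfrac18>0.
\]
Let $\mathcal V=\max(2W,|\zeta|)$ and $z\ne0$. If $|\zeta|\le S$, then $|z^p|\le2S$, so $S>0$ and $2W\ge2(1-3\theta)S>S\ge|\zeta|$. It follows that $\mathcal V(z)>0$, and that $\mathcal V=|\zeta|$ implies $|\zeta|>S$. In the latter case $z^p$ has the sign of $\zeta$, so $\frac d{dt}|\zeta|=-\kappa$. If $\mathcal V=2W$, then $S>0$ and \eqref{eq:W} applies. Thus $\dot{\mathcal V}$ is bounded above by a negative constant almost everywhere on $\{z\ne0\}$. It vanishes almost everywhere on $\{z=0\}$, which proves (i).

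(ii) Let $q\ge3$. The diagonal entries $\mu_1,\mu,\dots,\mu,1-2r$ are at least $1/3$. The graph of the off-diagonal entries has exactly two cycles, the ring and $\{1,p\}$, and they share the vertex $1$. So a nonzero term of a principal minor uses at most one of them, together with diagonal entries. The ring contributes the factor $+1$, and the other cycle contributes $-\theta(1-r)$. Since $\mu_1(1-2r)\ge1/9>\theta(1-r)$, the purely diagonal term exceeds the only possible negative term in absolute value.

(iii) By scaling, take $h=1$. All multiples of $\tau$ are nodes, and the step following each of them has length $\bar h_0=rq\tau$. Define a step function with $s(t+q\tau)=-s(t)$ by
\[
s^i=1\text{ on }I_i=\big((i-1)\tau,(i-1+q)\tau\big]\quad(i\le q),\qquad
s^p=\begin{cases}0&\text{on }(0,\bar h_0],\\1&\text{on }(\bar h_0,q\tau].\end{cases}
\]
It is constant on each $(t_k,t_{k+1}]$. Let $z$ be the primitive of $-Ms$ with $z^i((i-1)\tau)=0$ for $i\le q$, and $z^p(\bar h_0)=0$.

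For $i\le q$, the driving term in \eqref{eq:ring} is $s^{i-1}$, or $-s^q$ if $i=1$. It equals $1$ on an initial part of $I_i$ of length $(q-1)\tau$, and $-1$ on the rest. So $z^i$ first increases and then decreases on $I_i$. For $i\ge2$ its total increment is $(q-2-q\mu)\tau=0$. For $i=1$ it is $(q-2-q\mu_1+q\theta(1-r))\tau=0$. Hence $z^i\ge0$ on $I_i$ and $z^i(t+q\tau)=-z^i(t)$. So $s^i(t)\in\Sgn(z^i(t))$ for all $t$.

The last component has slope $1-r$ on $(0,\bar h_0]$ and slope $r$ on $(\bar h_0,q\tau]$. Thus $z^p(q\tau)=r(1-r)q\tau=-z^p(0)$, and $z^p(t+q\tau)=-z^p(t)$. The relation $s^p(t)\in\Sgn(z^p(t))$ fails only on the open intervals $(jq\tau,jq\tau+\bar h_0)$, which contain no node.

Therefore $z_k=z(t_k)$, $s_k=s(t_k)$ is a periodic solution of \eqref{eq:dfrozen}. It never vanishes, since $z^1$ is zero only at multiples of $q\tau$, where $z^p\ne0$. \Qend

For $p=4$, $\bar h_k=1$ and $\tau=1$, multiplying the four components of $z$ by $36,3,3,3$ turns \eqref{eq:ring} into the system with matrix \eqref{eq:M4}. This proves the claims used in Section~\ref{sec:ex}.

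The cycles of Theorem~\ref{th:cycle} have $E=O(h)$ and $H=O(h)$ with respect to the solution $z\equiv0$. Hence the condition $p\le2$ in Theorem~\ref{th:main}(iii) is optimal. Taking the pattern of $\mathcal G(\ell,1)$ shows that $\ell_0$ cannot be chosen independently of the system, even among $4\times4$ P-matrices.

\begin{remark}
The cycles are not due to a special choice of data. The inequalities used for (i) and (ii) are strict, so both statements persist, with the same $\mathcal V$, under small changes of $M$. Decrease the first $q$ diagonal entries by a small $\eta>0$. The antiperiodic primitive of $-Ms$ then has $z^i=\eta q\tau/2$ at the end of $I_i$, so $s^iz^i>0$ at all nodes for $i\le q$. The only zeros left at nodes are those of $z^p$ at the times $jq\tau+\bar h_0$, where $s^p=0$. After a further small change of $M$ and $z_0$, these zeros can be kept by adjusting $s^p$ on the corresponding steps. For $j\ge1$ consecutive adjusted values are opposite, so the solution is periodic after its first step. Chattering thus occurs on an open set of matrices and initial data.
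\end{remark}

\section{Application to discrete-time sliding mode control}\label{sec:smc}

When the sliding variable obeys \eqref{eq:frozen} exactly, neither the steps nor the initial state need to be small, and there is a converse.

\begin{corollary}\label{cor:const}
If $(M,b)$ is stable, there are $\ell_0$ and $K$ such that for all $\ell\ge\ell_0$, $h>0$ and $z_0\in\R^p$, every solution of \eqref{eq:dfrozen} on $\mathcal G(\ell,h)$ satisfies
\begin{equation}\label{eq:time}
z_k=0\quad\text{whenever}\quad t_k\ge K|z_0|+(\ell^2+\ell)h.
\end{equation}
One can take $\ell_0=1$ if $p\le2$ or if $M$ is diagonally stable. Conversely, suppose that \eqref{eq:frozen} has unique solutions, and that for some $\ell$ and $K$, \eqref{eq:time} holds for all $h$ and $z_0$. Then $(M,b)$ is stable.
\end{corollary}

\Proof Apply Theorem~\ref{th:main} to the solution $z\equiv0$ on $[0,1]$. Any finite piece of a discrete solution can be scaled so that its nodes lie in $[0,1]$ and $E,H\le\delta$. Scaling preserves dominance and the inequality $t_{k+1}\ge K|z_0|$. Long steps end at all positive multiples of $(\ell^2+\ell)h$, so (ii) or (iii) gives \eqref{eq:time}. For the converse, let $h\to0$. As in Corollary~\ref{cor:global} the iterates converge to the solution from $z_0$, which therefore vanishes for $t>K|z_0|$. \Qend

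A two-rate grid can be run on a clock of constant period $h$, since a long step amounts to holding the input for $\ell$ periods. For an affine output, each step requires the mixed linear complementarity problem of \cite{AB}, whose data are known at $t_k$.

Zero-order-hold discretizations are covered as well. Consider $\dot x=Fx+Gu$ with the input $u_k=-Rx_k-s_{k+1}$ held on $[t_k,t_{k+1})$, where $s_{k+1}\in\Sgn(Cx_{k+1})$. Then
\[
x_{k+1}=x_k+h_k\big((F-GR)x_k-Gs_{k+1}\big)+O\big(h_k^2(1+|x_k|)\big).
\]
This has the form \eqref{eq:scheme}, so Theorem~\ref{th:main} and Corollary~\ref{cor:global} apply. As in \cite{AB}, the controller is assumed to know the model when it predicts $Cx_{k+1}$.

\section{Conclusions}

Up to codimension two, stability of a sliding mode is enough for the implicit Euler method to slide exactly near it, on every fine grid. From codimension three on this is false for uniform grids, and from codimension four on it is false even when every step has a unique solution. Exact sliding is recovered in every codimension by inserting occasional long steps, without any monotonicity or definiteness assumption. Some questions are left open. The ratio $\ell_0$ comes from a compactness argument and is not explicit. We have not settled whether uniform grids suffice for stable $3\times3$ P-matrix systems, nor whether some nonperiodic grid with bounded step ratios serves all systems.

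\end{document}
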